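# ESTIMATES FOR THE DISTRIBUTION OF THE INFIMUM OF THE UNIFORM ERROR OF A CORRELOGRAM OVER OBSERVATION LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close the correlogram of a stationary Gaussian process comes to the correlation function, uniformly on an interval of lags, at the most favourable observation lengths $T$. For every nonzero, centered, mean square continuous process and every $\delta>0$, the error almost surely exceeds $T^{-1/2}(\ln T)^{-\delta}$ for all large $T$. No factor tending to zero more slowly than all these powers of $\ln T$ works for all processes. Now let the spectral density have finitely many poles of orders $1>H_1\ge H_2\ge\dots>1/2$ and be square integrable with a logarithmic weight elsewhere. Then the worst errors are governed by the strongest pole and the best errors by the second strongest. For two or more poles we obtain an exact integral test. With a single pole, the error returns to the level $O(T^{-1/2})$ at arbitrarily large $T$.

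*2020 Mathematics Subject Classification.* Primary 60G17; Secondary 60F15, 60G10, 62M10.

*Key words and phrases.* Square-Gaussian processes, correlograms, lower functions, spectral poles.

## 1. Introduction

Let $\xi$ be a real, centered, measurable, mean square continuous, stationary Gaussian process with correlation function $\rho(t)=\int e^{i\lambda t}F(d\lambda)$, $\rho(0)>0$. Fix $0\le a<b$ and put
$$
\hat\rho_T(\tau)=\frac1T\int_0^T\xi(t+\tau)\xi(t)\,dt,\qquad \Delta(T)=\max_{a\le\tau\le b}|\hat\rho_T(\tau)-\rho(\tau)|.
$$
Kozachenko and Fedoryanich [1] treated $T$ as a second, noncompact parameter of a square-Gaussian process. Under a logarithmic condition on the squared spectral density, they estimated the distribution of $\sup_T c(T)\Delta(T)$ for $c(T)=T^{1/2}(\ln T)^{-\beta}$, $\beta>2$. We ask about the infimum: *how good a fit can one obtain by choosing the observation length after seeing the trajectory?*

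Earlier work describes typical and largest errors. Asymptotic normality in $C[a,b]$ was studied by Buldygin and Zayats [2]. Laws of the iterated logarithm for sample correlations and for functions of Gaussian sequences appear in [3, 4, 5]. For long memory with a pole at the origin, see [6, 7]. Hosking [6] observed that the leading error is then the same at all lags, so that differences of sample covariances converge at the rate $T^{-1/2}$. The decomposition (8) below extends his observation.

Rates of escape were found by Dvoretzky and Erdős [8] for Brownian motion, by Kôno [9] for other Gaussian processes in $\mathbb R^d$, and by Erickson [10] for Brownian motion in infinite dimensions. The process $T(\hat\rho_T-\rho)$ is not Gaussian, its increments are dependent, and it may grow at different rates in different directions. We know of no earlier description of its lower functions.

Section 3 requires no assumption on $F$. There we prove that $T^{1/2}(\ln T)^\delta\Delta(T)\to\infty$ almost surely for every $\delta>0$, and that this is the best bound valid for all $F$. In Section 4 the spectral density has finitely many poles of orders $1>H_1\ge H_2\ge\dots>1/2$, subject to condition (P). We show that almost surely
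$$
\limsup_{T\to\infty}\frac{\ln\Delta(T)}{\ln T}=H_1-1,\qquad \liminf_{T\to\infty}\frac{\ln\Delta(T)}{\ln T}=H_2-1,
$$
where the order of a missing pole is read as $1/2$. When there are at least two poles, the second relation is refined to an integral test.

Below, $c$ and $C$ are positive constants that may change from line to line.

## 2. Estimates for the distribution of square-Gaussian vectors

Let $W$ be an isonormal process on a real separable Hilbert space. For a self-adjoint Hilbert–Schmidt operator $A$ with eigenvalues $\mu_j$ and orthonormal eigenvectors $h_j$, put $Q(A)=\sum_j\mu_j(W(h_j)^2-1)$. We write $\|A\|_2$, $\|A\|_{op}$ and $s_r(A)$ for the Hilbert–Schmidt norm, the operator norm and the $r$th largest singular value. The map $Q$ is linear, $\mathsf EQ(A)^2=2\|A\|_2^2$, and
$$
|\mathsf Ee^{iQ(A)}|=\prod_j(1+4\mu_j^2)^{-1/4},\qquad \mathsf Ee^{Q(A)}\le2\quad\text{if }\|A\|_2\le\tfrac14. \tag{1}
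$$
We use the entropy bound for processes with subexponential increments [11, Section 2.2]. Let $Q(A_t)$ be a separable process with $\|A_t\|_2\le\sigma$, and let $\mathcal N(\varepsilon)$ be the covering numbers of $\{A_t\}$ in the norm $\|\cdot\|_2$. Then
$$
\mathsf P\Big\{\sup_t|Q(A_t)|>xJ\Big\}\le Ce^{-cx},\qquad J=\sigma+\int_0^\sigma\ln\mathcal N(\varepsilon)\,d\varepsilon, \tag{2}
$$
with absolute constants.

**Lemma 2.1.** *Let $Z=(Q(B_1),\dots,Q(B_d))$, $B(u)=\sum u_iB_i$ and $r=2d+4$. Assume that one of the following conditions holds for all $u\in\mathbb R^d$:*

*(a) $s_r(B(u))\ge c_0|u|$;*

*(b) $\|B(u)\|_2=|u|$ and $\|B(u)\|_{op}\le\theta|u|$, where $\theta^2\le1/r$.*

*Then $|\mathsf Ee^{i(u,Z)}|\le(1+c|u|^2)^{-r/4}$, and $Z$ has a bounded Lipschitz density. In case (a),*
$$
\mathsf E\,e^{Q(G)}\mathbf 1\{Z\in\Gamma\}\le C\operatorname{vol}(\Gamma) \tag{3}
$$
*for all Borel sets $\Gamma$ and all $G$ with $\|G\|_2\le1/4$. The constants depend only on $d$ and $c_0$. In case (b), the density tends uniformly to that of $N(0,2I)$ as $\theta\to0$.*

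*Proof.* In case (a), keep $r$ factors in (1). In case (b), concavity gives $\sum_j\ln(1+4\mu_j^2)\ge r\ln(1+4|u|^2/r)$. The resulting bound remains integrable after multiplication by $|u|$, so Fourier inversion applies. In case (b) the logarithm of the characteristic function is $-|u|^2+O(\theta|u|^3)$, and the last assertion follows by dominated convergence.

In finite dimensions, weighting by $e^{Q(G)}$ gives the Gaussian vector the covariance $\Sigma=(I-2G)^{-1}\ge\frac23I$. Since $s_r(\Sigma^{1/2}B\Sigma^{1/2})\ge\frac23s_r(B)$, we get
$$
|\mathsf Ee^{Q(G)+i(u,Z)}|\le2(1+c_0^2|u|^2)^{-r/4}.
$$
This extends to infinite dimensions by finite-rank approximation. Fourier inversion gives (3). □

Singular values were used in this way for the Rosenblatt process in [12].

## 3. Lower estimates for the uniform deviation in the case of an arbitrary spectral measure

For an interval $I$, let
$$
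S_I(\tau)=\int_I(\xi(t)\xi(t+\tau)-\rho(\tau))\,dt.
$$
A subscript $T$ stands for $I=[0,T]$. Thus $\|S_T\|_\infty=T\Delta(T)$, the norm being that of $C[a,b]$. The function $S_T(\tau)$ is jointly continuous, since the paths of $\xi$ are locally square integrable.

Write $\xi(t)=W(e_t)$, where $e_t(\lambda)=e^{i\lambda t}$. The complexification of the closed real span of the $e_t$ is $L^2(F)$, and we compute norms and spectra there. The operator $K_Ih=\int_I\langle h,e_t\rangle e_t\,dt$ has the kernel $k_I(\lambda-\mu)$, where
$$
k_I(u)=\int_Ie^{iut}dt,\qquad |k_I(u)|\le\min(|I|,2/|u|).
$$
The letter $\varphi$ denotes a finitely supported real measure on $[a,b]$ with total variation $|\varphi|$. Put $m(\lambda)=\int e^{i\lambda\tau}\varphi(d\tau)$ and $p=p_\varphi=\operatorname{Re}m$, and identify functions with multiplication operators. Then
$$
\varphi(S_I)=Q(A_I(\varphi)),\qquad A_I(\varphi)=\tfrac12(mK_I+K_I\bar m),\qquad \|A_I(\varphi)\|_2\le\rho(0)|I||\varphi|. \tag{4}
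$$
For a finite real measure $G$ with Fourier transform $\hat G$, define the Hilbertian seminorm
$$
[G]_T^2=\iint|k_T(\lambda-\mu)|^2G(d\lambda)G(d\mu)=2\int_0^T(T-u)|\hat G(u)|^2du.
$$
The ratio $[G]_T^2/T$ is nondecreasing in $T$. If $G$ has a density $g$, then
$$
[g]_T\le T\|g\|_{L^1},\qquad [g]_T\le\sqrt{2\pi T}\,\|g\|_{L^2}. \tag{5}
$$

**Lemma 3.1.** *Let $\Lambda$ be a Lipschitz constant of $m$ on the support of $F$; one can take $\Lambda=b|\varphi|$. Then*
$$
\|A_I(\varphi)-pK_I\|_2\le\rho(0)\Lambda,\qquad \|K_Ip-pK_I\|_2\le2\rho(0)\Lambda, \tag{6}
$$
$$
\big|\,\|A_I(\varphi)\|_2-[pF]_{|I|}\big|\le3\rho(0)\Lambda. \tag{7}
$$

*Proof.* The kernels in (6) are $\frac12(\bar m(\mu)-\bar m(\lambda))k_I$ and $(p(\mu)-p(\lambda))k_I$. They are bounded by $\Lambda$ and $2\Lambda$. By symmetry,
$$
\|pK_I\|_2^2-[pF]_{|I|}^2=\tfrac12\iint(p(\lambda)-p(\mu))^2|k_I|^2\,dF\,dF\in[0,2\rho(0)^2\Lambda^2].
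$$
This gives (7). □

For distinct $\lambda_1,\dots,\lambda_n\ge0$, the functions $\cos\lambda_i\tau$ are linearly independent on $[a,b]$. Hence there are *interpolating measures* $\varphi_i$ whose transforms $p_i=p_{\varphi_i}$ satisfy $p_i(\lambda_j)=\delta_{ij}$. With $\varphi^\tau=\delta_\tau-\sum_i\cos(\lambda_i\tau)\varphi_i$ we have
$$
S_I(\tau)=\sum_i\varphi_i(S_I)\cos\lambda_i\tau+\varphi^\tau(S_I),\qquad p_{\varphi^\tau}(\pm\lambda_i)=0,\qquad|\varphi^\tau|\le C. \tag{8}
$$

Suppose that the $\lambda_i$ belong to the support of $F$, and let $\Phi$ be the span of the $\varphi_i$. The map $\varphi\mapsto p_\varphi F$ is injective on $\Phi$. So the null spaces of the seminorms $[p_\varphi F]_T$ decrease to $\{0\}$, and $[p_\varphi F]_{T_1}\ge c|\varphi|$ on $\Phi$ for some $T_1$. By monotonicity and (7), for all large $T$,
$$
\|A_T(\varphi)\|_2\ge\tfrac12[p_\varphi F]_T\ge c\sqrt T\,|\varphi|,\qquad\varphi\in\Phi. \tag{9}
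$$

The next lemma finds arbitrarily many functionals of $S_T$ with a bounded joint density. They are allowed to depend on $T$.

**Lemma 3.2.** *Let $F$ have no atoms and let $d\ge1$. There are $T_0$ and $C$ with the following property. For every $T\ge T_0$ there exist measures $\chi_1,\dots,\chi_d$ such that*
$$
|\chi_l|\le CT^{-1/2},\qquad \|A_I(\chi_l)\|_2\le C(|I|/T)^{1/2}\quad\text{for }|I|\le T, \tag{10}
$$
*and the vector $(\chi_l(S_T))_{l\le d}$ has a density bounded by $C$.*

*Proof.* Put $r=2d+4$ and $n=4d^2r^2$. Construct $\Phi$ from $nd$ positive points of the support of $F$. Every $\chi\in\Phi$ with $\|A_T(\chi)\|_2=1$ satisfies (10). Indeed, (9) gives $|\chi|\le CT^{-1/2}$ and $[p_\chi F]_T\le2$. Then use monotonicity and (7) for $|I|\ge1$, and (4) for $|I|\le1$.

Let $A_1,\dots,A_{nd}$ be an orthonormal basis of $A_T(\Phi)$, and write $K=K_T$. By (6), $A_i=\pi_iK+O(T^{-1/2})$ in the norm $\|\cdot\|_2$. Here the functions $\pi_i$ and their Lipschitz constants are $O(T^{-1/2})$. The commutators satisfy
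$$
[\pi_iK,\pi_jK]=\pi_i[K,\pi_j]K-\pi_j[K,\pi_i]K.
$$
Since $F$ has no atoms, $\|K\|_2/T\to0$ by dominated convergence. Therefore
$$
\|[A_i,A_j]\|_2\le CT^{-1/2}+C\|K\|_2/T\to0,
$$
uniformly in the choice of the basis.

Divide the basis into $d$ groups of size $n$, and consider one group. For independent random signs $\epsilon_i$,
$$
\mathsf E\operatorname{tr}\Big(\sum_i\epsilon_iA_i\Big)^4\le\sum_{i,j}\big(2\operatorname{tr}A_i^2A_j^2+\operatorname{tr}A_iA_jA_iA_j\big)=3\sum_{i,j}\operatorname{tr}A_iA_jA_iA_j+\sum_{i,j}\|[A_i,A_j]\|_2^2.
$$
Let $V=\sum_iA_i\otimes A_i$, and let $\mathcal F$ be the unitary operator that exchanges the two tensor factors. Then
$$
\sum_{i,j}\operatorname{tr}A_iA_jA_iA_j=\operatorname{tr}(V^2\mathcal F)\le\operatorname{tr}V^2=\sum_{i,j}(\operatorname{tr}A_iA_j)^2=n.
$$
So for large $T$ some choice of signs gives an operator $B=n^{-1/2}\sum\epsilon_iA_i$ with $\|B\|_{op}^4\le\operatorname{tr}B^4\le4/n$.

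The $d$ groups yield orthonormal operators $B_l=A_T(\chi_l)$ such that
$$
\|B(u)\|_{op}^2\le2dn^{-1/2}|u|^2=|u|^2/r.
$$
Lemma 2.1(b) completes the proof. □

**Theorem 3.1.** *For every spectral measure $F\ne0$ and every $\delta>0$,*
$$
\lim_{T\to\infty}T^{1/2}(\ln T)^\delta\Delta(T)=\infty\quad\text{almost surely}.
$$
*If $F$ has no atoms, then for every $s>0$ there are $T_0$ and $C$, depending on $F,a,b,\delta,s$, such that*
$$
\mathsf P\Big\{\inf_{T\ge T_0}T^{1/2}(\ln T)^\delta\Delta(T)<x\Big\}\le Cx^s,\qquad 0<x<1.
$$

*Proof.* Suppose first that $F$ has an atom at $\lambda_0$. Choose $\tau\in[a,b]$ with $\cos\lambda_0\tau\ne0$. The operators $A_T(\delta_\tau)/T$ converge in the norm $\|\cdot\|_2$ to the nonzero operator $A$ with kernel $\cos(\lambda\tau)\mathbf 1\{\lambda=\mu\}$. By the ergodic theorem, $S_T(\tau)/T\to Q(A)$ almost surely. The law of $Q(A)$ has no atoms, so $\liminf\Delta(T)>0$ almost surely.

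Now let $F$ have no atoms. Fix $d>4$, and let $0<\varepsilon<1$ and $T\ge T_0$. With $\chi_l$ from Lemma 3.2, put
$$
\Omega=\max_l\sup_{0\le h\le\varepsilon^2T}|\chi_l(S_{T+h}-S_T)|.
$$
By (10) and (2), $\mathsf P\{\Omega>\sqrt\varepsilon\}\le Ce^{-c/\sqrt\varepsilon}$. If $\|S_{T+h}\|_\infty\le\varepsilon\sqrt T$ for some $h\le\varepsilon^2T$, then $|\chi_l(S_T)|\le C\varepsilon+\Omega$ for all $l$. By the density bound, this has probability at most $C\varepsilon^{d/2}$. Covering $[N,2N]$ by at most $2\varepsilon^{-2}$ such intervals, we obtain
$$
\mathsf P\Big\{\min_{N\le T\le2N}\|S_T\|_\infty\le\varepsilon\sqrt N\Big\}\le C\varepsilon^{d/2-2},\qquad N\ge T_0.
$$
The same bound is trivial for $\varepsilon\ge1$. Take $N=2^j$ and $\varepsilon=Cxj^{-\delta}$, and choose $d$ so that $d/2-2>\max(s,1/\delta)$. Summation over $j$ gives the second assertion. The first follows from the Borel–Cantelli lemma, since $\delta$ is arbitrary. □

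Gaussianity matters here. For the ergodic process $\cos(t+\vartheta)$ with a uniform phase $\vartheta$, one has $\Delta(T)=0$ at every positive multiple of $\pi$. We next show that the logarithmic factor cannot be improved.

**Theorem 3.2.** *Let $g>0$ satisfy $g(T)(\ln T)^\delta\to\infty$ for every $\delta>0$. Then there is a spectral measure without atoms for which*
$$
\liminf_{T\to\infty}T^{1/2}\Delta(T)/g(T)=0\quad\text{almost surely}.
$$
*Such measures form a residual set in the space $\mathcal M$ of symmetric probability measures with the weak topology.*

*Proof.* Let $E_k$ be the event that $\|S_T\|_\infty<g(T)\sqrt T/k$ for some rational $T>k$. Put
$$
\mathcal G_k=\{F\in\mathcal M:\mathsf P_F(E_k)>1-1/k\}.
$$
The events $E_k$ decrease, so the required relation holds for all $F\in\bigcap_k\mathcal G_k$. The space $\mathcal M$ is Polish, and the measures without atoms form a dense $G_\delta$ set in it. It therefore suffices to show that each $\mathcal G_k$ is open and dense.

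Weak convergence in $\mathcal M$ implies locally uniform convergence of $\rho$. The covariance operators in $L^2[0,L]$ then converge in the Hilbert–Schmidt norm and have equal traces. So they converge in the trace norm, and the Gaussian laws converge weakly. The map $(\xi,\rho)\mapsto S_T$ from $L^2[0,T+b]\times C[a,b]$ to $C[a,b]$ is continuous. Hence $\mathsf P_F(E_k)$ is lower semicontinuous in $F$, and $\mathcal G_k$ is open.

To prove density, take $F_0\in\mathcal M$ with finite support $\{\pm\lambda_1,\dots,\pm\lambda_d\}$, $\lambda_i>0$. Such measures are dense. Let $f_*$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Consider the spectral density
$$
f_w=F_0*\big(w^{-1}f_*(\cdot/w)\big),
$$
where $1/w$ is a large integer. The corresponding process is $1/w$-dependent. We show that its spectral measure lies in $\mathcal G_k$ for small $w$. Constants below do not depend on $w$.

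Use (8) for the points $\lambda_i$, and let $T\ge w^{-3}$. For $\varphi\in\Phi$,
$$
c\sqrt T|\varphi|\le\|A_T(\varphi)\|_2\le C\sqrt{T/w}\,|\varphi|,\qquad \|A_T(\varphi)\|_{op}\le C|\varphi|/w.
$$
The first inequality follows as in (9), because $[p_\varphi f_w]_{T_1}\to[p_\varphi F_0]_{T_1}$. The second follows from (5) and (7). The third follows from $\|K_T\|_{op}\le2\pi\sup f_w$.

Lemma 2.1(b) thus applies to an orthonormal basis of $A_T(\Phi)$, with $\theta\le C\sqrt w$. The corresponding vector $Z$ has a density bounded below near the origin, and $|\varphi_i(S_T)|\le C\sqrt{T/w}\,|Z|$. Consequently
$$
\mathsf P\Big\{\max_i|\varphi_i(S_T)|\le w^{1/4}\sqrt T\Big\}\ge cw^{3d/4}.
$$

Since $p_{\varphi^\tau}$ is Lipschitz and vanishes at $\pm\lambda_i$, we have $\|p_{\varphi^\tau}f_w\|_{L^2}^2\le Cw$. Hence $\|A_T(\varphi^\tau)\|_2\le C\sqrt{wT}$. Also,
$$
\|A_T(\varphi)\|_2^2\le\|mK_T\|_2^2\le2\pi T\sup f_w\int|m|^2f_w\,d\lambda,
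$$
which gives $\|A_T(\varphi^\tau-\varphi^\sigma)\|_2\le C\sqrt{T/w}\,|\tau-\sigma|$. So (2) applies to $\varphi^\tau(S_T)$ with $J\le C\sqrt{wT}\ln(1/w)$. Together with (8), this shows that for small $w$ and all $T\ge w^{-3}$,
$$
\mathsf P\{\|S_T\|_\infty\le(d+1)w^{1/4}\sqrt T\}\ge w^d,\qquad \mathsf E\|S_T\|_\infty\le C\sqrt{T/w}. \tag{11}
$$

Put $t_j=w^{-(2d+6)j}$ and $I_j=[2t_{j-1},t_j]$ for $2\le j\le w^{-d-1}+1$. The functions $S_{I_j}$ are independent. By (11), with probability at least $1-e^{-1/w}$ one of them has norm at most $(d+1)w^{1/4}\sqrt{t_j}$. By (11) and the Markov inequality, $\|S_{2t_{j-1}}\|_\infty\le w^{1/4}\sqrt{t_j}$ for all these $j$ outside an event of probability $Cw$. Finally, $\ln t_j\le w^{-d-2}$ for small $w$. Hence, with probability tending to one, some $T=t_j\ge1/w$ satisfies
$$
\|S_T\|_\infty\le(d+2)w^{1/4}\sqrt T\le(d+2)(\ln T)^{-1/(4d+8)}\sqrt T<g(T)\sqrt T/k.\qquad□
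$$

## 4. Exact estimates in the case of a spectral density with poles

Throughout this section we assume the following.

**Condition (P).** The measure $F$ has a density $f$. There are $n\ge0$ distinct points $\lambda_i\ge0$, numbers $1>H_1\ge\dots\ge H_n>1/2$, and disjoint sets $O_i=\{\lambda:||\lambda|-\lambda_i|<\varepsilon_1\}$ such that
$$
c\le f(\lambda)\,\big||\lambda|-\lambda_i\big|^{H_i}\le C\ \text{ on }O_i,\qquad \int_{\mathbb R\setminus\bigcup O_i}f^2(\lambda)\ln^\gamma(e+|\lambda|)\,d\lambda<\infty
$$
for some $\gamma>2$.

The case $n=0$ includes the processes considered in [1]. We use (8) for the poles $\lambda_i$ and write
$$
U_i(I)=\varphi_i(S_I),\qquad Z_i(I)=|I|^{-H_i}U_i(I),\qquad \tilde S_I(\tau)=\varphi^\tau(S_I).
$$
As before, the argument $T$ means $[0,T]$.

**Lemma 4.1.** *We have $\|A_I(\varphi_i)\|_2\le C|I|^{H_i}$ for all intervals $I$. For $N\ge1$,*
$$
\mathsf E\sup_{T\le N}|U_i(T)|\le CN^{H_i},\qquad\mathsf E\sup_{T\le N}\|\tilde S_T\|_\infty\le C\sqrt N.
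$$

*Proof.* The function $p_if$ is square integrable outside $O_i$, since $p_i$ is Lipschitz and vanishes at the other poles. Apply the first bound in (5) within distance $1/T$ of $\pm\lambda_i$, and the second bound elsewhere. For $T\ge1$ this gives
$$
[p_if]_T+[\,|p_i|f\,]_T\le CT^{H_i},\qquad[\,|p_i|f\mathbf 1_{O_i^c}]_T\le C\sqrt T. \tag{12}
$$
Now (7), together with (4) for short intervals, proves the first assertion, and (2) proves the second. In the same way $\|A_I(\varphi^\tau)\|_2\le C|I|^{1/2}$.

Put $\ell(x)=\ln(e+|x|)$, $\eta=|\tau-\sigma|$ and $\varphi=\varphi^\tau-\varphi^\sigma$. We claim that
$$
\|A_T(\varphi)\|_2\le C\sqrt N\,\ell(1/\eta)^{-\gamma/2},\qquad T\le N. \tag{13}
$$
The transform of $\varphi$ satisfies $|m(\lambda)|\le C\min(1,\eta(1+|\lambda|))$, and its Lipschitz constant on any fixed bounded interval is at most $C\eta$. Choose $M$ with $\bigcup O_i\subset[-M,M]$. We estimate the kernel $\frac12(m(\lambda)+\bar m(\mu))k_T(\lambda-\mu)$ on three regions that cover the plane.

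1. On $|\lambda|,|\mu|\le M+1$, apply (7) and (5) to the restriction of $F$. Since $p$ vanishes at the poles, the Hilbert–Schmidt norm is at most $C\eta\sqrt N$.

2. If one variable has modulus at most $M$ and the other has modulus greater than $M+1$, the kernel is bounded by $C\eta$.

3. On $|\lambda|,|\mu|>M$, use $|m(\lambda)|^2\le C\ell(\lambda)^\gamma\ell(1/\eta)^{-\gamma}$ and $\ell(\lambda)\le2\ell(\mu)\ell(\lambda-\mu)$. The squared kernel is at most
$$
C\ell(1/\eta)^{-\gamma}\big(\ell(\lambda)\ell(\mu)\ell(\lambda-\mu)\big)^{\gamma/2}|k_T(\lambda-\mu)|^2.
$$
We have $\int|k_T|^2\ell^{\gamma/2}du\le CN$. By Young's inequality and (P), the integral against $f(\lambda)f(\mu)$ is at most $CN\ell(1/\eta)^{-\gamma}$.

This proves (13). The family $\{A_T(\varphi^\tau):T\le N,\ a\le\tau\le b\}$ therefore satisfies $\ln\mathcal N(\varepsilon\sqrt N)\le C\varepsilon^{-2/\gamma}$. Since $\gamma>2$, (2) gives the last assertion. □

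**Lemma 4.2.** *Let $n\ge1$. There are $T_0\ge1$ and $c_0>0$ such that the vector $(Z(I),Z(J))\in\mathbb R^{2n}$ satisfies condition (a) of Lemma 2.1 for all nonoverlapping intervals $I,J$ of length at least $T_0$. The same is then true of every subvector.*

*Proof.* Let $r=4n+4$ and
$$
B=\sum_ju_j|I|^{-H_j}A_I(\varphi_j)+\sum_jv_j|J|^{-H_j}A_J(\varphi_j).
$$
By homogeneity and symmetry, we may assume that $u_i=1$ and that all coefficients have modulus at most one. Write $I=[t_0,t_0+L]$ and $H=H_i$.

Fix an $r$-dimensional space $\Psi$ of functions $\psi(t)=\int\hat\psi(y)e^{-iyt}dy$, with $\hat\psi$ smooth and compactly supported, such that
$$
\int_{\mathbb R\setminus(0,1)}|\psi|^2\le\tfrac14\|\psi\|_{L^2}^2,\qquad\sup_{\mathbb R\setminus(0,1)}|\psi|^2\le\tfrac14\|\psi\|_{L^2}^2.
$$
Such a space is obtained by approximating a subspace of $C_c^\infty(0,1)$ in the Schwartz topology. For $\psi\in\Psi$ with $\|\psi\|_{L^2}=1$, define $h$ by
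$$
h(\lambda)f(\lambda)=L^{(1+H)/2}\hat\psi(L(\lambda-\lambda_i))e^{i(\lambda-\lambda_i)t_0}.
$$
It is supported in $|\lambda-\lambda_i|\le C/L$. For large $L$ we have $f\ge cL^H$ there, so $\|h\|_{L^2(F)}\le C$. Moreover,
$$
x(t):=\langle h,e_t\rangle=L^{(H-1)/2}e^{-i\lambda_it}\psi((t-t_0)/L).
$$

Let $Y$ be $I$ or $J$. On the support of $h$ we have $p_j=\delta_{ij}+O(1/L)$. Also $\|K_Yh\|\le C\int_Y|x|\le C|Y|^{1/2}L^{H/2}$. By (6),
$$
\langle A_Y(\varphi_j)h,h\rangle=\delta_{ij}\int_Y|x|^2dt+O(|Y|^{1/2}).
$$
The choice of $\Psi$ gives $L^{-H}\int_I|x|^2\ge3/4$. With $y=|J|/L$, it also gives
$$
|J|^{-H}\int_J|x|^2\le\tfrac14y^{-H}\min(y,1)\le\tfrac14.
$$
Hence $\langle Bh,h\rangle\ge\frac12-CT_0^{1/2-H_n}\ge\frac14$ if $T_0$ is large. Thus $\langle Bh,h\rangle\ge c\|h\|^2$ on an $r$-dimensional space, and the minimax principle gives $s_r(B)\ge c$. □

**Lemma 4.3.** *Let $n\ge1$. There are $c>0$ and $0<\varepsilon_0<1$ such that, for all large $T$, the density of $Z(T)$ is at least $c$ on $[-\varepsilon_0,\varepsilon_0]^n$.*

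*Proof.* By Lemmas 4.2 and 2.1 the densities are uniformly Lipschitz, so it suffices to bound them below at $0$. Suppose that their values at $0$ tend to zero along a sequence $T\to\infty$. The second moments are bounded, so we may assume that $Z(T)$ converges in law to a centered vector $Z^*$. The characteristic functions have a common integrable majorant. Hence $Z^*$ and its coordinates have continuous densities, and the density of $Z^*$ vanishes at $0$.

Let $\Pi_i$ be multiplication by $\mathbf 1_{O_i}$. Use the inequality
$$
p_i(\lambda)^2\le2|p_i(\lambda)p_i(\mu)|+(p_i(\lambda)-p_i(\mu))^2,
$$
the Cauchy–Schwarz inequality for $[\cdot]_T$, and (12). We obtain
$$
\|p_iK_T-\Pi_ip_iK_T\Pi_i\|_2^2\le4[\,|p_i|f\mathbf 1_{O_i^c}]_T\,[\,|p_i|f\,]_T+C=o(T^{2H_i}).
$$
The variables $Q(\Pi_iA_T(\varphi_i)\Pi_i)$ are independent, because the $O_i$ are symmetric and disjoint. In view of (6), $Z^*$ has independent coordinates.

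Gamma laws are self-decomposable. This class of laws is closed under affine maps, convolution and weak limits, so it contains the law of each $Z_i^*$. Every self-decomposable law on the line is unimodal [13]. The set on which the density of $Z_i^*$ is positive is therefore an interval. It meets both open half-lines, since the mean is zero, so it contains $0$. The joint density is then positive at $0$, a contradiction. □

**Lemma 4.4.** *Let $v(T)=T^Hg(T)\to\infty$, where $H>0$ and $g$ is nonincreasing. Then $\mathcal L=\liminf_{T\to\infty}\|S_T\|_\infty/v(T)$ is almost surely a constant in $[0,\infty]$.*

*Proof.* A time shift by $h>0$ replaces $S_T$ by $S_{T+h}-S_h$. Since $v(T)\ge(1-o(1))v(T+h)$, the shift does not increase $\mathcal L$. It preserves the law of $\mathcal L$, so $\mathcal L$ is invariant. A stationary Gaussian process whose spectral measure has no atoms is ergodic [14]. □

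For $n\ge2$, let $q\ge2$ be the number of indices $i$ with $H_i\ge H_2$, and put
$$
\kappa=\frac{H_1+\dots+H_q-1}{H_2}>0.
$$

**Theorem 4.1.** *Let (P) hold with $n\ge2$.*

*(i) For every $\beta>0$, all sufficiently large $N$ and all $\varepsilon\in[(\ln N)^{-\beta},1]$,*
$$
c\varepsilon^\kappa\le\mathsf P\Big\{\min_{N\le T\le2N}T^{1-H_2}\Delta(T)\le\varepsilon\Big\}\le C\varepsilon^\kappa.
$$

*(ii) For every nonincreasing $g:[3,\infty)\to(0,\infty)$, almost surely*
$$
\liminf_{T\to\infty}\frac{T^{1-H_2}\Delta(T)}{g(T)}=
\begin{cases}\infty&\text{if }\int_3^\infty g(T)^\kappa\,dT/T<\infty,\\[2pt] 0&\text{if }\int_3^\infty g(T)^\kappa\,dT/T=\infty.\end{cases}
$$

*Proof.* In this proof $U$ and $Z$ denote the vectors of the first $q$ coordinates, $|U|$ is the maximum norm, and $\Sigma=H_1+\dots+H_q$. By (8) and Lemma 4.1, for some $\eta>0$,
$$
c|U(T)|\le\|S_T\|_\infty\le q|U(T)|+V(T),\qquad\mathsf E\sup_{T\le2N}V(T)\le CN^{H_2-\eta}, \tag{14}
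$$
where $V(T)=\|\tilde S_T\|_\infty+\sum_{i>q}|U_i(T)|$. The Borel–Cantelli lemma gives $V(T)=O(T^{H_2-\eta/2})$ almost surely. Put $R=\varepsilon N^{H_2}$, and assume that $0<\varepsilon\le1$, $R\ge T_0$ and $N$ is large.

*Step 1: the upper estimate.* Let $L=R^{1/H_2}\in[1,N]$ and $T\in[N,2N]$, and put
$$
\Omega=\max_{i\le q}L^{-H_i}\sup_{0\le h\le L}|U_i(T+h)-U_i(T)|.
$$
For a dyadic subinterval $Y$ of $[T,T+L]$ of length $2^{-j}L$, let $\zeta_{i,Y}=c_1Z_i(Y)$. By Lemma 4.1 we can choose $c_1$ so that $\zeta_{i,Y}=Q(G)$ with $\|G\|_2\le1/4$. If $|\zeta_{i,Y}|\le(j+1)y$ for all $i$, $j$ and $Y$, then dyadic chaining gives $\Omega\le C_1y$. Applying (3) to $\pm G$, we obtain for $y\ge1$
$$
\mathsf P\{Z(T)\in\Gamma,\ \Omega>C_1y\}\le C\operatorname{vol}(\Gamma)\sum_{j\ge0}2^je^{-(j+1)y}\le Ce^{-y}\operatorname{vol}(\Gamma). \tag{15}
$$
Suppose that $|U|\le R$ somewhere on $[T,T+L]$. Since $R\le L^{H_i}$ for $i\le q$, we have $|Z_i(T)|\le(1+\Omega)(L/N)^{H_i}$. Split this event according to the integer part of $\Omega/C_1$, and use (15) and the density bound. Its probability is at most $C(L/N)^\Sigma$. At most $2N/L$ such intervals cover $[N,2N]$, and $L/N=\varepsilon^{1/H_2}$. Hence
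$$
\mathsf P\Big\{\min_{[N,2N]}|U|\le\varepsilon N^{H_2}\Big\}\le C\varepsilon^\kappa. \tag{16}
$$

*Step 2: the lower estimate.* Let $\varepsilon\le\varepsilon_0$, and put
$$
\nu=1+\frac{1-H_1}{H_2},\qquad\Theta=R^{-\nu}\int_N^{2N}\mathbf 1\{|U(T)|\le R\}\,dT.
$$
By Lemmas 4.2 and 4.3, $\mathsf P\{|U(T)|\le R\}\asymp R^qN^{-\Sigma}$ for $T\in[N,2N]$. Since $q-\nu=\kappa$, this gives $\mathsf E\Theta\asymp\varepsilon^\kappa$.

Apply Lemma 4.2 to $[0,T]$ and $[T,T+h]$, keeping only those coordinates of the increment for which $h^{H_i}>R$. We obtain
$$
\mathsf P\{|U(T)|\le R,\ |U(T+h)|\le R\}\le CR^qN^{-\Sigma}\prod_{i\le q}\min(1,Rh^{-H_i}). \tag{17}
$$
For $h<T_0$ the product equals one, so (17) holds then too. The integral of the product over $h>0$ is at most
$$
\int_0^LRh^{-H_1}dh+\int_L^\infty R^qh^{-\Sigma}dh=CR^\nu,
$$
because $H_1<1<\Sigma$. Thus
$$
\mathsf E\Theta\asymp\varepsilon^\kappa,\qquad\mathsf E\Theta^2\le C\varepsilon^\kappa,\qquad\mathsf P\{\Theta>0\}\ge c\varepsilon^\kappa. \tag{18}
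$$
Assertion (i) follows from (14), (16) and (18), with $\varepsilon$ multiplied by suitable constants. Indeed, $\sup_{T\le2N}V(T)$ exceeds $\varepsilon N^{H_2}/2$ with probability at most $CN^{-\eta}/\varepsilon=o(\varepsilon^\kappa)$.

*Step 3: the convergent case.* Replacing $g$ by $\max(g,(\ln T)^{-2/\kappa})$ preserves convergence and strengthens the claim. Apply (i) with $N=2^j$ and $\varepsilon=Mg(2^j)$, where $M\ge1$ is arbitrary. The Borel–Cantelli lemma shows that the lower limit is at least $M$.

*Step 4: the divergent case.* We may again assume that $g\ge(\ln T)^{-2/\kappa}$. Indeed, by Step 3, along a sequence that realizes a zero lower limit for the maximum of the two functions, this maximum eventually equals $g$.

Take $N_j=4^j$ and $\varepsilon_j=\theta g(2N_j)$, with $\theta>0$ small. Then $\sum\varepsilon_j^\kappa=\infty$. Let $\Theta_j$ be the corresponding variables from Step 2, for large $j$. If $j<l$, $T\in[N_j,2N_j]$ and $T'\in[N_l,2N_l]$, then $T'-T\ge N_l/2$. By Lemma 4.2 the density of $(U(T),U(T')-U(T))$ is at most $CN_j^{-\Sigma}N_l^{-\Sigma}$. The same bound then holds for the density of $(U(T),U(T'))$. Hence
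$$
\mathsf E\Theta_j\Theta_l\le C\varepsilon_j^\kappa\varepsilon_l^\kappa.
$$
Combine this with (18) and apply the Cauchy–Schwarz inequality to $\sum_{j=k}^{k'}\Theta_j$, letting $k'\to\infty$. We find that $\mathsf P\{\Theta_j>0\text{ for some }j\ge k\}\ge c$ for all large $k$.

Thus $\Theta_j>0$ infinitely often with positive probability. On this event (14) shows that the lower limit in (ii) is at most $q\theta$. By Lemma 4.4 this bound holds almost surely, and we let $\theta\to0$. □

Formally setting all $H_i=1/2$ gives $\kappa=q-2$, the exponent in the Dvoretzky–Erdős test for Brownian motion in $\mathbb R^q$. Steps 2 and 4 follow the classical second moment method for occupation times.

**Theorem 4.2.** *Let (P) hold with $n\le1$. Then $\liminf_{T\to\infty}T^{1/2}\Delta(T)<\infty$ almost surely.*

*Proof.* For $n=0$ this follows from Lemma 4.1 and Fatou's lemma. Let $n=1$ and $R=\sqrt N$, and let $\Theta$ be the Lebesgue measure of $\{T\in[N,2N]:|U_1(T)|\le R\}$. As in Step 2 above,
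$$
\mathsf E\Theta\asymp RN^{1-H_1},\qquad\mathsf E\Theta^2\le C\,\mathsf E\Theta\int_0^NRh^{-H_1}dh\le C(\mathsf E\Theta)^2.
$$
So $\mathsf P\{\Theta>0\}\ge c$ for large $N$. By Lemma 4.1, there is $M$ such that $\sup_{T\le2N}\|\tilde S_T\|_\infty\le M\sqrt N$ with probability at least $1-c/2$. Hence, by (8),
$$
\min_{N\le T\le2N}\|S_T\|_\infty\le(M+1)\sqrt N
$$
with probability at least $c/2$. With at least the same probability, this occurs for infinitely many $N=2^j$. Lemma 4.4 completes the proof. □

**Corollary 4.1.** *Let (P) hold, and put $H_i=1/2$ for $i>n$. Then almost surely*
$$
\limsup_{T\to\infty}\frac{\ln\Delta(T)}{\ln T}=H_1-1,\qquad\liminf_{T\to\infty}\frac{\ln\Delta(T)}{\ln T}=H_2-1.
$$

*Proof.* For $n\ge2$ the second relation follows from Theorem 4.1(ii) with $g=1$ and $g=T^{-\delta}$. For $n\le1$ it follows from Theorems 3.1 and 4.2.

Lemma 4.1 and the Borel–Cantelli lemma show that the upper limit is at most $H_1-1$. For $n=0$ the reverse inequality follows from Theorem 3.1. For $n\ge1$, Lemma 4.2 gives $\mathsf P\{|U_1(T)|\le T^{H_1-\delta}\}\le CT^{-\delta}$, and we apply the Borel–Cantelli lemma along $T=2^j$. □

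**Example 4.1.** For $0<\alpha<1$, the spectral density of $(1+t^2)^{-\alpha/2}$ has a pole of order $1-\alpha$ at the origin and decays exponentially. Consider
$$
\rho_1(t)=(1+t^2)^{-1/20},\qquad\rho_2(t)=\rho_1(t)+(1+t^2)^{-1/5}\cos t.
$$
In both cases $\Delta(T)$ is of order $T^{-1/10}$ in probability. For $\rho_1$, the error is $O(T^{-1/2})$ along a random sequence $T\to\infty$. For $\rho_2$ we have $H_2=3/5$ and $\kappa=5/6$. Thus $\liminf T^{2/5}(\ln T)^\beta\Delta(T)$ is zero for $\beta\le6/5$ and infinite for $\beta>6/5$.

## 5. Concluding remarks

The criterion of [1] rejects a correlation function when the fit is too poor. Theorem 3.1 says when a fit is too good for a given Gaussian model, whatever rule was used to choose a large $T$. Our constants are not explicit, so numerical thresholds would need further work.

Under condition (P), a favourable choice of $T$ can cancel the strongest pole, because a single coordinate $U_1$ keeps returning to the vicinity of zero. Two poles cannot be cancelled at once, because $H_1+H_2>1$. Poles of order exactly $1/2$ are not covered by (P). For $n\le1$, Theorems 3.1 and 4.2 determine the lower envelope only up to a factor $(\ln T)^{o(1)}$.
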